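\documentclass[11pt, a4paper]{article}

\usepackage[a4paper, total={16cm, 25cm}]{geometry}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
  \LARGE\textbf{An Elementary Convergence Proof for Quantile Tracking by a Generalized Exponentially Weighted Average}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}

\begin{abstract}
Hammer, Yazidi and Rue track a quantile of a data stream with an exponentially weighted average whose weights depend on the current estimate. Their main theorem says that, for a stationary stream, the estimate converges to the true quantile when the step size $\lambda$ and the number of samples $n$ satisfy $\lambda \to 0$ and $n\lambda \to \infty$. Their proof rests on Norman's theorem on Markov processes that move by small steps.

We give a short, self-contained proof. An induction bounds the tails of the estimate by the tails of a single observation, and a linear recursion for the expected error then gives the limit. The only limit theorem used is dominated convergence. The argument covers every continuous distribution with a finite mean and a unique quantile, including the unbounded distributions that Norman's compactness assumption excludes. The convergence holds in probability, and in mean square whenever the data have finite variance.
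\end{abstract}

\section{Introduction}

An incremental quantile estimator stores a running estimate and adjusts it whenever the data stream delivers a sample. In the estimator of Hammer, Yazidi and Rue \cite{HYR}, the new estimate is a convex combination of the old estimate and the sample. With a fixed weight this would be the usual exponentially weighted average (EWA), which follows the mean. Their weights are instead chosen so that the expected step always points towards the desired quantile.

The main theorem of \cite{HYR} states that this estimator is consistent for stationary streams. It is derived there from a general theorem of Norman \cite{Norman}, which approximates a Markov process by the solution of a differential equation, uniformly in time. This route requires expansions of three conditional moments, Lipschitz conditions and a compact state space, and it leaves the long-run analysis inside the cited theorem.

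We prove the result directly, in two steps. First, the estimate is unlikely to be far out in the tails of the data, whatever the time and however small the step size. Second, in between the tails, the expected error decreases at a definite rate until it is small. The first step is the new ingredient. The second is a classical argument from stochastic approximation.

Section \ref{sec:relwork} discusses earlier work. Section \ref{sec:est} defines the estimator, states the theorem and compares the two proofs. The complete proof is in Appendix \ref{app:proof}.

\section{Related Work}
\label{sec:relwork}

The closest work is \cite{HYR}. The estimator, the convergence statement and the formula for the expected step, Eq.~\eqref{eq:drift} below, all come from that paper, and we know of no other proof of its theorem. The same authors later build on the theorem to track several quantiles jointly \cite{HYRjoint}.

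Recursive quantile estimation goes back to Robbins and Monro \cite{RM}, and so does the idea of proving convergence through a recursion for the expected error. For their sign-based update with a constant step size, Wei et al.\ \cite{Wei} prove central limit theorems. Lee, Zummo and Wu \cite{Lee} study an EWA with two fixed weights, one for samples above the estimate and one for samples below. It estimates an expectile, and their analysis starts from the fact that every update is a contraction. With weights that depend on the estimate, this property is lost in general.

Separating stability from convergence is standard in stochastic approximation, see Kushner and Yin \cite{KY} and Kamal \cite{Kamal}. For constant step sizes, Bianchi, Hachem and Salim \cite{BHS} obtain time-averaged convergence once a suitable Lyapunov function is given. Zhang et al.\ \cite{Zhang} bound the moments of the last iterate when the noise has light tails and the restoring drift stays bounded away from zero far from the target. In our setting the drift can tend to zero in the tails, and it does so for normal data.

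We obtain stability by guessing a bound on the tail probabilities and checking that one update preserves it. This method is borrowed from Kingman's treatment of waiting times in queues \cite{Kingman}. The bound in Lemma \ref{lem:tail} appears to be new. None of the results cited in this section is used in the proof.

\section{Convergence of the Generalized EWA Quantile Estimator}
\label{sec:est}

Let $X, X_0, X_1, \ldots$ be independent, with a common continuous distribution function $F$ and $E|X| < \infty$. Fix $0<q<1$ and suppose that $F(y) = q$ has a unique solution $Q(q) = F^{-1}(q)$. The open interval
\begin{align*}
  I = \{y : 0 < F(y) < 1\} = (\ell, r)
\end{align*}
may be unbounded, and it contains $X$ with probability one. For $y \in I$ put
\begin{align*}
  \mu^+(y) = E(X \mid X > y), \qquad \mu^-(y) = E(X \mid X < y),
\end{align*}
so that $\mu^-(y) < y < \mu^+(y)$. Both functions are continuous, because $F$ is. Both are nondecreasing, because raising $y$ removes the smallest values from the first average and adds larger values to the second. Define
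\begin{align*}
  c(y) = \left( \frac{q}{\mu^+(y) - y} + \frac{1-q}{y - \mu^-(y)} \right)^{-1}, \qquad
  a(y) = \frac{q\, c(y)}{\mu^+(y) - y} = 1 - \frac{(1-q)\, c(y)}{y - \mu^-(y)} .
\end{align*}
Given a step size $0 < \lambda \le 1$ and a fixed initial value $\widehat{Q}_0(q) \in I$, the estimator of \cite{HYR} is
\begin{align}
  \label{eq:rule}
  \widehat{Q}_{n+1}(q) = (1 - b_n)\, \widehat{Q}_n(q) + b_n X_n, \qquad
  b_n =
  \begin{cases}
    \lambda\, a(\widehat{Q}_n(q)) & \text{if } X_n > \widehat{Q}_n(q), \\
    \lambda\, (1 - a(\widehat{Q}_n(q))) & \text{if } X_n \le \widehat{Q}_n(q).
  \end{cases}
\end{align}
Since $0 < b_n < \lambda$, the estimate stays in $I$. The expected step from a point $y$ is
\begin{align}
  \label{eq:drift}
  \begin{split}
  &\lambda\, a(y) \big(\mu^+(y) - y\big) \big(1 - F(y)\big) - \lambda \big(1 - a(y)\big) \big(y - \mu^-(y)\big) F(y) \\
  &\qquad = \lambda\, c(y) \big(q - F(y)\big).
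  \end{split}
\end{align}

The following is Theorem 1 of \cite{HYR}, with the mode of convergence made explicit.

\begin{theorem}
\label{thm:1}
For every initial value in $I$, the estimator in Eq.~\eqref{eq:rule} satisfies
\begin{align*}
  \lim_{n\lambda \to \infty,\ \lambda \to 0} \widehat{Q}_n(q) = Q(q)
\end{align*}
in probability. If $E(X^2) < \infty$, the limit also holds in mean square, that is, $E(\widehat{Q}_n(q)) \to Q(q)$ and $\mathrm{Var}(\widehat{Q}_n(q)) \to 0$.
\end{theorem}

\noindent The limit is joint: it holds along every sequence of pairs $(n, \lambda)$ with $\lambda \to 0$ and $n \lambda \to \infty$. Appendix \ref{app:proof} contains the proof.

\medskip
\noindent\textit{Remark 1:} All our assumptions are implicit in \cite{HYR}, where the data have a density, each sample is drawn from $F$ regardless of the past, and the expected step has a unique root. The finite mean and the initial value in $I$ are needed just to define the weights. Finite variance is necessary for mean square convergence, since otherwise $\widehat{Q}_n(q)$ has an infinite second moment for every $n \ge 1$. The proof in \cite{HYR} also uses third moments, a differentiable $c$ and a positive density at the quantile. We need none of these.

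\subsection{Connection to Norman's Theorem}

In the form quoted in \cite{HYR}, Norman's theorem needs a compact state space on which the expected step has a single root. Compactness is not checked there, and it is a real obstacle. If $I$ is unbounded, as for normal or $\chi^2$ data, then already $\widehat{Q}_1(q)$ is unbounded. If $I$ is bounded, no compact subset of $I$ is invariant, since the estimate can move in both directions from every point. Adding the end points creates two more roots, because $c$ tends to zero there. For the median of the uniform distribution on $(0,1)$, for example, Eq.~\eqref{eq:drift} equals $\lambda\, y(1-y)(1/2 - y)$.

A complete proof must therefore show that the estimate does not accumulate near the ends of $I$ over arbitrarily long runs. Lemma \ref{lem:tail} does this, and it takes the place of the compactness assumption. Norman's theorem and the verification of its other five assumptions are replaced by the single recursion in Eq.~\eqref{eq:rec}.

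\section{Closing remarks}

The consistency of the generalized EWA follows from one tail bound and one recursion. Two further questions lie outside the statement of Theorem \ref{thm:1} and are not treated here. The first is the rate of convergence: the argument in \cite{HYR} passes through $O(\lambda)$ estimates of the bias and variance, which our proof neither needs nor provides. The second is the convergence of the practical algorithm QEWA of \cite{HYR}, in which $\mu^+$ and $\mu^-$ are themselves estimated from the stream.

\appendix
\section{Proof of Theorem \ref{thm:1}}
\label{app:proof}

The update rule commutes with translations, so we take $Q(q) = 0$, that is, $F(0) = q$. We may also take $\lambda \le 1/2$. Write $Y_n = \widehat{Q}_n(q)$, and note that $X_n$ is independent of $Y_n$. We use $t_+ = \max(t,0)$, and $E(Z; A)$ for the expectation of $Z$ times the indicator of $A$.

We begin with the tail bound. The idea is that samples below the quantile shrink the tail of the estimate by more than large samples can enlarge it.

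\begin{lemma}
\label{lem:tail}
There is a constant $C$ such that, for all $z > 0$, $n \ge 0$ and $\lambda \le 1/2$,
\begin{align*}
  P(Y_n > z) \le C\, E(X/z - 1)_+ \qquad \text{and} \qquad P(Y_n < -z) \le C\, E(-X/z - 1)_+ .
\end{align*}
\end{lemma}

\begin{proof}
The process $-Y_n$ obeys Eq.~\eqref{eq:rule} for the data $-X_n$ and the probability $1-q$, so it suffices to prove the first bound. For $0 < z < r$ let
\begin{align*}
  \rho(z) = E(X/z - 1)_+, \qquad \eta(z) = E(X/z;\, X > z).
\end{align*}
Both functions are positive, continuous and nonincreasing, and they tend to zero as $z \uparrow r$. We need two inequalities, for $s, y, z \in (0,r)$:
\begin{align}
  \label{eq:tangent}
  \rho(z) &\ge E(X/z - 1;\, X > s) = \rho(s) + (s/z - 1)\, \eta(s), \\[2mm]
  \label{eq:kappa}
  \big(1 - a(y)\big) \frac{\eta(y)}{\rho(y)}
  &= \frac{(1-q)\, \mu^+(y)}{q \big(y - \mu^-(y)\big) + (1-q) \big(\mu^+(y) - y\big)}
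  \ge \frac{(1-q)\, \mu^+(0)}{\mu^+(0) - \mu^-(0)} =: \kappa .
\end{align}
The equality in Eq.~\eqref{eq:kappa} uses $\eta(y)/\rho(y) = \mu^+(y)/(\mu^+(y) - y)$. For the inequality, bound the denominator by $\mu^+(y) - \mu^-(y)$, and recall that $\mu^\pm$ are nondecreasing with $\mu^-(0) < 0 < \mu^+(0)$. In particular $0 < \kappa < 1$.

Choose $z_0 \in (0,r)$ with $z_0 \ge Y_0$ and $\eta(z_0) \le q\kappa/4$, and set $C = 1/\rho(z_0)$. The bound is then trivial for $z \le z_0$, for $z \ge r$ and for $n = 0$. Assume that it holds at time $n$ for all levels. Fix $z \in (z_0, r)$ and condition on $X_n = x$.

\medskip
\noindent\textit{Case $x \le 0$.} If $Y_{n+1} > z$, then $Y_n > z$, so $b_n = \lambda(1 - a(Y_n))$. Moreover $z < (1 - b_n) Y_n$, which gives $Y_n/z - 1 > b_n$. By Eq.~\eqref{eq:tangent} and Eq.~\eqref{eq:kappa},
\begin{align*}
  \rho(z) > \rho(Y_n) + b_n\, \eta(Y_n) \ge (1 + \kappa\lambda)\, \rho(Y_n).
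\end{align*}
Hence $Y_n > z'$, where $z' \in (z,r)$ is chosen with $\rho(z') = \rho(z)/(1 + \kappa\lambda)$. The induction hypothesis gives
\begin{align*}
  P(Y_{n+1} > z \mid X_n = x) \le C\rho(z') \le C\rho(z)\,(1 - \kappa\lambda/2).
\end{align*}

\noindent\textit{Case $x > 0$.} If $Y_{n+1} > z$, then $Y_n > z - 2\lambda(x - z)_+$, because $b_n/(1 - b_n) \le 2\lambda$. Put $s = \max\{z_0,\, z - 2\lambda(x - z)_+\}$. The induction hypothesis, the identity $C\rho(z_0) = 1$ and Eq.~\eqref{eq:tangent} give
\begin{align*}
  P(Y_{n+1} > z \mid X_n = x) \le C\rho(s) \le C\rho(z) + 2\lambda C\, \eta(z_0)\, (x/z - 1)_+ .
\end{align*}

The first case has probability $q$. Averaging over $x$ therefore yields
\[
  P(Y_{n+1} > z) \le C\rho(z) \big(1 - q\kappa\lambda/2 + 2\lambda\, \eta(z_0)\big) \le C\rho(z). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Measure the error by $H(y) = y^2/(1 + y^2)$ and put $v_n = E H(Y_n)$. Convergence in probability follows if $v_n \to 0$.

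Given $Y_n = y$, let $\Delta = Y_{n+1} - y$ and $u = |\Delta|/(1 + y^2)$, so that $u \le \lambda(1 + |X_n|)$. Then
\begin{align*}
  H(y + \Delta) - H(y) - H'(y)\Delta \le \min\{u^2,\, 1 + u\} \le \min\{u^2,\, 2u\}.
\end{align*}
The bound $u^2$ is the tangent inequality for the concave function $t/(1+t)$ at $t = y^2$. The bound $1+u$ follows from $0 \le H \le 1$ and $|H'(y)| \le 1/(1+y^2)$. Taking expectations and using Eq.~\eqref{eq:drift}, we get
\begin{align}
  \label{eq:rec}
  v_{n+1} \le v_n - \lambda\, E g(Y_n) + \lambda\, \delta(\lambda),
\end{align}
where
\begin{align*}
  g(y) = H'(y)\, c(y) \big(F(y) - q\big), \qquad
  \delta(\lambda) = E \min\big\{\lambda(1 + |X|)^2,\, 2(1 + |X|)\big\}.
\end{align*}
The function $g$ is continuous on $I$, and it is positive for $y \neq 0$ because the quantile is unique. By dominated convergence, $\delta(\lambda) \to 0$ as $\lambda \to 0$.

Fix $\varepsilon > 0$. By Lemma \ref{lem:tail}, there is a compact interval $K \subset I$ with $P(Y_n \notin K) \le \varepsilon$ for all $n$ and all $\lambda \le 1/2$. On the compact set $A = \{y \in K : H(y) \ge \varepsilon\}$ we have $g \ge \gamma$ for some $\gamma \in (0,1]$. Since $H \le 1$, we have $v_n \le P(Y_n \in A) + 2\varepsilon$, and so
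\begin{align*}
  E g(Y_n) \ge \gamma\, P(Y_n \in A) \ge \gamma\, (v_n - 2\varepsilon).
\end{align*}
Once $\lambda$ is so small that $\delta(\lambda) \le \gamma\varepsilon$, Eq.~\eqref{eq:rec} gives $v_{n+1} - 3\varepsilon \le (1 - \gamma\lambda)(v_n - 3\varepsilon)$ for every $n$. Thus
\begin{align*}
  v_n \le 3\varepsilon + e^{-\gamma n \lambda}.
\end{align*}
Here $\varepsilon$ is arbitrary and $\gamma$ depends on neither $n$ nor $\lambda$. Hence $v_n \to 0$ as $\lambda \to 0$ and $n\lambda \to \infty$.

Finally, suppose that $E(X^2) < \infty$, and write $E(Y_n^2) = \int_0^\infty 2z\, P(|Y_n| > z)\, dz$. We have just shown that the integrand tends to zero for each $z > 0$. By Lemma \ref{lem:tail} it is at most $2C\, E(|X| - z)_+$, whose integral is $C\, E(X^2)$. Dominated convergence gives $E(Y_n^2) \to 0$.
\end{proof}

\end{document}
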